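# Consistency in Quantile Regression With Measurement Error: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Carroll (2009) estimated linear quantile models with mismeasured covariates from equations that hold jointly over a growing grid of quantile levels. Their main theorem asserts uniform consistency. We show that, as printed, it is true only vacuously, because its uniqueness assumption cannot hold. Its compactness assumption also admits inconsistent estimators. After replacing these two assumptions, we give a short proof of the same conclusion for the same estimating functions. The estimator is taken from a set of coefficient curves that is compact in the uniform norm, has uniformly bounded conditional densities, and on which the limiting equations are well defined and have only the true root. Models with an intercept need a further condition on the slope. The grid may grow at any rate. The proof consists of a change in the order of integration followed by Wald's compactness argument.

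**Keywords:** Estimating equations; Measurement error; Quantile regression; Radon transform; Uniform consistency

## 1. INTRODUCTION AND MOTIVATION

When a covariate $\mathbf x$ is seen only through a surrogate $\mathbf w$, the quantile regression score can be replaced by its conditional mean given the data. That mean involves the density of the response given $\mathbf x$, and hence the derivative of the whole quantile coefficient curve. Wei and Carroll (2009), hereafter WC, approximated the curve by a linear spline with $k_n$ knots. Their argument for consistency combines a bound on the spline bias with chaining and Bernstein's inequality.

This paper aims at a simpler proof. The statement itself, however, needs repair. WC's Theorem 1 follows in a few lines from the fact that its hypotheses are contradictory, which says nothing about estimation. Our Theorem 1 has their conclusion and drops their condition $k_n/n\to0$, but it changes two of their assumptions. In particular, it concerns an estimator constrained to a compact set of curves. We do not prove consistency of the unconstrained estimator.

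Several lines of earlier work are relevant. Arellano and Bonhomme (2016) carried WC's equations over to panel data and discussed the asymptotics of that extension. Firpo, Galvao, and Song (2017) proved consistency of a different, two-step estimator based on repeated measurements. The closest antecedent of our method is Hausman et al. (2021), who treated errors in the response by writing the likelihood as an integral over the latent quantile rank. We use the same representation, with the covariate density supplying the smoothing. This leads to a Radon transform, a familiar tool in random coefficient models (Beran, Feuerverger, and Hall 1996). The final step is the argument of Wald (1949). Compact sets of functions are standard in sieve estimation; see Gallant and Nychka (1987) and, for measurement error, Schennach (2013).

Section 2 recalls the equations and explains why the original statement must change. Section 3 states the corrected theorem, Section 4 verifies its identification condition in an example, and Section 5 discusses its scope. All proofs are in the Appendix.

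## 2. THE JOINT ESTIMATING EQUATIONS

### 2.1 Preliminaries

We observe independent copies $(y_i,\mathbf w_i)$, $i=1,\dots,n$, of $(y,\mathbf w)$. The linear quantile model and the surrogacy condition together say that we may write

$$y=\mathbf x^\top\beta_0(U),\qquad U\sim\text{Uniform}(0,1)\ \text{independent of }(\mathbf x,\mathbf w). \tag{1}$$

The covariate $\mathbf x\in\mathbb R^p$ is either $\mathbf z$ or $(1,\mathbf z^\top)^\top$, where $\mathbf z$ has a Lebesgue density given $\mathbf w$. We write this density as $f(\mathbf x|\mathbf w)$, and $d\mathbf x$ means $d\mathbf z$. Integrals in $\mathbf x$ are over $\mathcal X$, the closed convex hull of the support. For a coefficient vector $a$ we write $\mathbf x^\top a=\alpha+\mathbf z^\top\gamma$ and call $\gamma$ its *slope*. Without an intercept, $\alpha=0$.

Let $K=k_n$ and $\tau_k=k/(K+1)$. A vector $\theta=(\theta_1,\dots,\theta_K)$ of coefficients at these knots has working density

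$$f(y|\mathbf x;\theta)=\sum_{k=1}^{K-1}\frac{\tau_{k+1}-\tau_k}{\mathbf x^\top(\theta_{k+1}-\theta_k)}\,I\{\mathbf x^\top\theta_k\le y<\mathbf x^\top\theta_{k+1}\}, \tag{2}$$

where empty cells contribute zero. For a nonnegative integrable function $g$, put

$$\psi_k(y;\theta,g)=\frac{\int\mathbf x\,[\tau_k-I\{y<\mathbf x^\top\theta_k\}]\,f(y|\mathbf x;\theta)\,g(\mathbf x)\,d\mathbf x}{\int f(y|\mathbf x;\theta)\,g(\mathbf x)\,d\mathbf x}. \tag{3}$$

We take $0/0=0$, in keeping with the proof of WC's Lemma A.1. Given an estimated density $\hat f(\mathbf x|\mathbf w)$, the sample and population estimating functions have blocks

$$\tilde S_{n,k}(\theta)=n^{-1}\sum_{i=1}^n\psi_k\{y_i;\theta,\hat f(\cdot|\mathbf w_i)\},\qquad S_k(\theta)=E\,\psi_k\{y;\theta,f(\cdot|\mathbf w)\}.$$

Write $\|\tilde S_n\|_\infty=\max_k\|\tilde S_{n,k}\|$. An estimate $\hat\theta_n$ is extended to a curve $\hat\beta_n$ by linear interpolation, held constant beyond the extreme knots.

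### 2.2 The Original Statement

WC made four assumptions.

**Assumption 1.** The set $\mathcal X$ is bounded, $f(\mathbf x|\mathbf w)\le C_f<\infty$, and $\sup_{\mathbf w}|\hat f(\mathbf x|\mathbf w)-f(\mathbf x|\mathbf w)|=o_p(1)$ for each $\mathbf x$.

**Assumption 2.** The curve $\beta_0$ is smooth on $(0,1)$. For $\mathbf x$ in the support, $h_{\mathbf x}(\tau)=1/\mathbf x^\top\beta_0'(\tau)$ is positive and finite, tends to zero as $\tau\to0$ or $1$, and satisfies $h_{\mathbf x}'(\tau)<M\tau^{\nu_1}(1-\tau)^{\nu_2}$ for constants $M$ and $\nu_1,\nu_2>-1$.

**Assumption 3.** The population equations formed with the true density of $\mathbf x$ given $(y,\mathbf w)$ have only the root $\beta_0$, and the equations $S(\theta)=0$ have a unique root.

**Assumption 4.** The knot values of $\hat\theta_n$ lie in a compact set $\Theta\subset\mathbb R^p$, and $\hat\theta_n$ minimizes $|\tilde S_n|$ over $\Theta^K$ up to $o_p(1)$.

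We have stated Assumption 3 in the joint form used in their Appendix, and Assumption 4 as explained in their Remark 3. Their Theorem 1 asserts that if $k_n\to\infty$ and $k_n/n\to0$, then

$$\sup_{\tau\in[1/(k_n+1),\,k_n/(k_n+1)]}\|\hat\beta_n(\tau)-\beta_0(\tau)\|=o_p(1). \tag{4}$$

We need only one consequence of Assumption 2. Integrating the bound on $h'_{\mathbf x}$ from zero shows that $h_{\mathbf x}(\tau)$ is uniformly bounded. Hence, for some $c>0$ that we now fix,

$$\mathbf x^\top\beta_0'(\tau)\ge c\qquad(0<\tau<1). \tag{5}$$

By linearity, (5) extends from the support to $\mathcal X$.

### 2.3 Two Obstacles

Call $\theta$ *noncrossing* if $\mathbf x^\top\theta_k$ is nondecreasing in $k$ for every $\mathbf x\in\mathcal X$. Call it *degenerate* if the denominator of (3), with $g=f(\cdot|\mathbf w)$, vanishes almost surely.

**Proposition 1.** *Under Assumptions 1 and 2, a noncrossing $\theta$ solves $S(\theta)=0$ if and only if it is degenerate. Every $\theta$ with $\theta_1=\dots=\theta_K$ is such a root. Thus Assumption 3 fails, and WC's Theorem 1 holds vacuously.*

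Discarding the degenerate vectors does not help, since no noncrossing root then remains. Nor is it enough to change Assumption 3 alone.

**Proposition 2.** *Let Assumptions 1 and 2 hold and let $k_n\to\infty$. If there is an intercept, suppose that the slope of $\beta_0(\tau)$ vanishes for at most countably many $\tau$.*

*(a) If $\beta_0$ is unbounded, no estimator satisfying Assumption 4 satisfies (4).*

*(b) If $\beta_0$ is bounded, there are a compact $\Theta$ and a noncrossing sequence $\hat\theta_n$ that satisfies Assumption 4 and violates (4).*

**Remark 1.** The gap in WC's argument lies in its normalization. Every block of $S$ is bounded, so $k_n^{-1}\|S(\theta)\|=O(k_n^{-1/2})$ uniformly in $\theta$. The separation $d_n(\delta)$ in their (A.10) therefore tends to zero, and an $o_p(1)$ bound on the sampling error need not fall below it.

## 3. ASYMPTOTIC PROPERTIES

We take curves, rather than knot vectors, as parameters. Let $\mathcal C$ be the set of continuous $b:(0,1)\to\mathbb R^p$ such that

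$$\mathbf x^\top\{b(t)-b(s)\}\ge c\,(t-s)\qquad(\mathbf x\in\mathcal X,\ s<t).$$

Give $\mathcal C$ a metric $d$ for uniform convergence on compact subintervals. By (5), $\beta_0\in\mathcal C$. Write $\theta_K(b)=\{b(\tau_1),\dots,b(\tau_K)\}$, and note that the working density of $\theta_K(b)$ is at most $1/c$.

For $\beta\in\mathcal C$, the variable $\mathbf x^\top\beta(U)$ has a density $f(y|\mathbf x;\beta)\le1/c$ given $\mathbf x$. We fix a jointly measurable version that vanishes outside the open interval $\{\mathbf x^\top\beta(u):0<u<1\}$. Define

$$m(y|\mathbf w;\beta)=\int f(y|\mathbf x;\beta)f(\mathbf x|\mathbf w)\,d\mathbf x,$$

$$\psi(y,\mathbf w;\tau,\beta)=\frac{\int\mathbf x\,[\tau-I\{y<\mathbf x^\top\beta(\tau)\}]\,f(y|\mathbf x;\beta)f(\mathbf x|\mathbf w)\,d\mathbf x}{m(y|\mathbf w;\beta)},$$

where the indicator is read as $0$ at $\tau=0$ and as $1$ at $\tau=1$. Let $\bar S(\tau,\beta)=E\,\psi(y,\mathbf w;\tau,\beta)$. This is the population form of WC's semiparametric equations (7). By iterated expectation,

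$$\bar S(\tau,\beta_0)=E[\mathbf x\{\tau-I(U<\tau)\}]=0\qquad(0\le\tau\le1). \tag{6}$$

Call $\beta\in\mathcal C$ *regular* if $m(y|\mathbf w;\beta)>0$ almost surely and the slope of $\beta(u)$ vanishes for at most countably many $u$.

**Remark 2.** The first requirement says that the ratio defining $\psi$ makes sense. It always holds at $\beta_0$. The second is automatic without an intercept, because a curve in $\mathcal C$ passes through the origin at most once. Remark A.1 gives an alternative for models with an intercept.

Let $\mathcal B\subset\mathcal C$ be a parameter set containing $\beta_0$. We replace Assumptions 3 and 4 as follows.

**Assumption 3\*.** Every $\beta\in\mathcal B$ is regular, and $\beta_0$ is the only member of $\mathcal B$ with $\bar S(\tau,\beta)=0$ for all $\tau$.

**Assumption 4\*.** The set $\mathcal B$ is compact in $(\mathcal C,d)$, and $\hat\theta_n=\theta_K(\hat b_n)$ for some $\hat b_n\in\mathcal B$ with

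$$\|\tilde S_n(\hat\theta_n)\|_\infty\le\inf_{b\in\mathcal B}\|\tilde S_n\{\theta_K(b)\}\|_\infty+o_p(1).$$

**Remark 3.** Assumption 3\* moves the uniqueness condition from the working equations to the equations that they approximate. It asks for no quantitative separation. Assumption 4\* asks for compactness of a set of curves instead of a set of values. It places no upper bound on the derivatives of the curves, which need not be differentiable.

**Theorem 1.** *Let Assumptions 1, 2, 3\*, and 4\* hold, and let $k_n\to\infty$ at any rate.*

*(a) For every $\eta\in(0,1/2)$, $\ \sup_{\tau\in[\eta,1-\eta]}\|\hat\beta_n(\tau)-\beta_0(\tau)\|=o_p(1)$.*

*(b) If $\mathcal B$ is a compact subset of $C([0,1],\mathbb R^p)$ in the uniform norm, then (4) holds.*

**Remark 4.** Part (a) allows unbounded responses. Assumption 2 alone cannot give (4) for such responses, whatever the estimator. Take $x\in[1,2]$ and $\beta_0(\tau)=\log\{\tau/(1-\tau)\}$, which satisfies Assumption 2. Then

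$$2\beta_0(3\tau_1/2)-\beta_0(\tau_1)-\beta_0(2\tau_1)\to\log(9/8).$$

The same expression is zero for any function that is linear on $[\tau_1,\tau_2]$. Every linear spline on these knots therefore has uniform error at least $\frac14\log(9/8)-o(1)$.

## 4. AN IDENTIFIED EXAMPLE

Since the original hypotheses cannot be met, it is important to check that ours can. In the scalar model they hold over an infinite-dimensional set, whatever the form of the measurement error.

**Proposition 3.** *Let Assumptions 1 and 2 hold with $p=1$, no intercept, and $\mathcal X\subset(0,\infty)$. Suppose that every member of $\mathcal B$ is positive and absolutely continuous on $[0,1]$, with range containing that of $\beta_0$. Then Assumption 3\* holds.*

For instance, take $\mathcal X=[1,2]$, $c=1$, and $\beta_0(\tau)=1+2\arcsin\sqrt\tau$. Assumption 2 holds with $\nu_1=\nu_2=-1/2$. Let $\mathcal B$ consist of the absolutely continuous $b$ with

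$$\tfrac12\le b(0)\le1,\qquad b(1)\ge1+\pi,\qquad 1\le b'(u)\le2\{u(1-u)\}^{-1/2}\ \text{a.e.}$$

This set is uniformly compact by the Arzelà–Ascoli theorem. Theorem 1(b) then applies for every $f(x|\mathbf w)$ and $\hat f(x|\mathbf w)$ satisfying Assumption 1.

## 5. DISCUSSION

The proof is short because integration over $\mathbf x$ removes the derivative of the quantile curve from the estimating function. That function is then continuous in the curve itself. The spline approximation, the estimation of $f(\mathbf x|\mathbf w)$, and uniformity in the parameter are all handled by one continuity lemma. The only probabilistic limit theorem needed is the law of large numbers for bounded variables.

The result has limits. It concerns approximate minimizers over $\mathcal B$ and does not show that the EM-type iteration finds one. Regularity requires each candidate curve to cover the support of the data. Outside the setting of Proposition 3, identification remains an assumption, as it was for WC. We have not considered their theorem on asymptotic normality.

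## APPENDIX

Assumptions 1 and 2 are in force throughout. Let $A=\max(1,\sup_{\mathcal X}\|\mathbf x\|)$, so that $\psi_k$ and $\psi$ have norm at most $A$. Since $y$ has a density given $\mathbf w$, a Lebesgue null set of values of $y$ has probability zero.

### Lemma A.1

*Fix a regular $\beta$ and $\tau\in[0,1]$. Almost every $(y,\mathbf w)$ has the following property. Whenever $K_j\to\infty$, $b_j\to\beta$ in $\mathcal C$, the knots $t_j=\kappa_j/(K_j+1)$ converge to $\tau$, and $0\le g_j\to f(\cdot|\mathbf w)$ in $L^1(\mathcal X)$,*

$$\psi_{\kappa_j}\{y;\theta_{K_j}(b_j),g_j\}\to\psi(y,\mathbf w;\tau,\beta).$$

**Proof.** For $\phi\in L^1(\mathcal X)$ define

$$G_j(t_j,\phi)=\int\phi(\mathbf x)\,I\{y<\mathbf x^\top b_j(t_j)\}\,f\{y|\mathbf x;\theta_{K_j}(b_j)\}\,d\mathbf x,$$

$$G(\tau,\phi)=\int\phi(\mathbf x)\,I\{y<\mathbf x^\top\beta(\tau)\}\,f(y|\mathbf x;\beta)\,d\mathbf x.$$

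Let $\Phi$ be a countable set of continuous functions, compactly supported in the interior of $\mathcal X$ (as a set of values of $\mathbf z$), that is dense in $L^1(\mathcal X)$. Such a set exists because $\mathcal X$ is convex and so has null boundary. It suffices to prove, outside a null set not depending on the sequences, that

$$G_j(t_j,\phi)\to G(\tau,\phi)\qquad(\phi\in\Phi). \tag{A.1}$$

Indeed, $G_j$ and $G$ are linear functionals of norm at most $1/c$, so (A.1) gives $G_j(t_j,\phi_j)\to G(\tau,\phi)$ whenever $\phi_j\to\phi$ in $L^1$. Apply this to $g_j$ and to the components of $\mathbf xg_j$, both for the given $\tau$ and for $\tau=1$ with $t_j$ the last knot, where the indicator is redundant. The numerator and denominator of (3) then converge to those of $\psi$, and the limiting denominator is positive.

*Changing the order of integration.* Fix $\phi\in\Phi$. For a coefficient vector $a$ with $\mathbf x^\top a=\alpha+\mathbf z^\top\gamma$, let

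$$R(y,a)=\|\gamma\|^{-1}\int_{\{\mathbf z:\ \alpha+\mathbf z^\top\gamma=y\}}\phi\,d\sigma,\qquad \rho(y,a)=|y-\alpha|+\|\gamma\|.$$

Here $\sigma$ is Lebesgue measure on the hyperplane, or counting measure if $\mathbf z$ is scalar, and $R=0$ if $\gamma=0$. For $\gamma\ne0$, the Radon transform $R(\cdot,a)$ is the density of the image of $\phi(\mathbf x)\,d\mathbf x$ under $\mathbf x\mapsto\mathbf x^\top a$. It is continuous in $(y,a)$ where $\gamma\neq0$, is bounded by a constant times $1/\|\gamma\|$, and vanishes unless $|y-\alpha|\le A\|\gamma\|$. Hence

$$R\text{ is continuous on }\{\rho>0\},\quad\text{and there } |R|\le C_\phi/\rho. \tag{A.2}$$

Consider the image of $\phi(\mathbf x)I(u<\tau)\,d\mathbf x\,du$ under $(\mathbf x,u)\mapsto\mathbf x^\top\beta(u)$. Compute its density by integrating first in $u$, and then by integrating first in $\mathbf x$. Since the slope is nonzero for almost every $u$, Fubini's theorem gives

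$$G(\tau,\phi)=\int_0^\tau R\{y,\beta(u)\}\,du\qquad\text{for almost every }y. \tag{A.3}$$

Now fix $(y,\mathbf w)$ such that (A.3) holds for all $\phi\in\Phi$, $m(y|\mathbf w;\beta)>0$, and $\rho\{y,\beta(u)\}>0$ for all $u\in(0,1)$. By regularity this excludes only a null set, the last condition removing countably many $y$.

*Avoiding the singularity.* Let $\ell_j$ be the spline through $\theta_{K_j}(b_j)$, so that $\ell_j\to\beta$ uniformly on compact subintervals. We claim that for some $r>0$ and all large $j$,

$$\rho\{y,\ell_j(u)\}\ge r\qquad(0<u<1). \tag{A.4}$$

Because $m(y|\mathbf w;\beta)>0$, there are $\mathbf x_1\in\mathcal X$ and $\eta\in(0,1/2)$ with $\mathbf x_1^\top\beta(\eta)<y<\mathbf x_1^\top\beta(1-\eta)$. On $[\eta,1-\eta]$, (A.4) follows from continuity and uniform convergence. Off this interval, monotonicity of $\mathbf x_1^\top\ell_j$ keeps $|y-\mathbf x_1^\top\ell_j(u)|$ bounded away from zero for large $j$. This quantity is at most $A\rho\{y,\ell_j(u)\}$, which proves the claim.

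*Passing to the limit.* Apply the same Fubini computation to $\ell_j$, with $u$ between the first knot and $t_j$. By (A.4), values of $u$ with zero slope put no mass within $r/2$ of $y$. Thus

$$G_j(t_j,\phi)=\int_{1/(K_j+1)}^{t_j}R\{y,\ell_j(u)\}\,du \tag{A.5}$$

holds with $y$ replaced by almost any point of $(y-r/2,y+r/2)$. On that interval the left side is right continuous, by (2) and dominated convergence. The right side is continuous, by (A.2) and (A.4). So (A.5) holds at $y$ itself.

The integrand in (A.5) is bounded by $C_\phi/r$ and converges pointwise to $R\{y,\beta(u)\}$. Bounded convergence and (A.3) give (A.1). ∎

### Lemma A.2

*Let $k_n\to\infty$. For every regular $\beta$, $\tau\in[0,1]$, and $\varepsilon>0$, there is a $\delta>0$ such that, with probability tending to one,*

$$\|\tilde S_{n,k}\{\theta_K(b)\}-\bar S(\tau,\beta)\|<\varepsilon$$

*simultaneously for all $b\in\mathcal C$ with $d(b,\beta)<\delta$ and all $k$ with $|\tau_k-\tau|<\delta$.*

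**Proof.** Let $\omega_\delta(y,\mathbf w)$ be the supremum of $\|\psi_k\{y;\theta_K(b),g\}-\psi(y,\mathbf w;\tau,\beta)\|$ over all $K\ge1/\delta$, all $b$ and $k$ as in the statement, and all $g\ge0$ with $\|g-f(\cdot|\mathbf w)\|_1<\delta$. Each set $\{\omega_\delta>s\}$ is the projection of a Borel subset of a Polish space, and is therefore universally measurable (Cohn 2013, chap. 8). We have $\omega_\delta\le2A$, and Lemma A.1 says that $\omega_\delta\downarrow0$ almost surely as $\delta\downarrow0$. Choose $\delta$ with $E\omega_\delta<\varepsilon$.

Since $f$ and $\hat f$ are densities, $\int|\hat f-f|\le2\int(f-\hat f)_+$. Therefore

$$D_n:=\max_{i\le n}\|\hat f(\cdot|\mathbf w_i)-f(\cdot|\mathbf w_i)\|_1\le2\int\min\Big\{C_f,\ \max_{i\le n}|\hat f(\mathbf x|\mathbf w_i)-f(\mathbf x|\mathbf w_i)|\Big\}\,d\mathbf x.$$

Assumption 1 and bounded convergence give $ED_n\to0$. When $D_n<\delta$ and $k_n\ge1/\delta$, every difference in the statement is at most

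$$n^{-1}\sum_{i=1}^n\omega_\delta(y_i,\mathbf w_i)+\Big\|n^{-1}\sum_{i=1}^n\psi(y_i,\mathbf w_i;\tau,\beta)-\bar S(\tau,\beta)\Big\|.$$

By the law of large numbers, this converges to $E\omega_\delta<\varepsilon$. ∎

### Proof of Theorem 1

Apply Lemma A.2 at $\beta_0$, and cover $[0,1]$ by finitely many of the resulting intervals in $\tau$. By (6),

$$\|\tilde S_n\{\theta_K(b_n)\}\|_\infty=o_p(1)\quad\text{for every nonrandom sequence }b_n\to\beta_0\text{ in }\mathcal C. \tag{A.6}$$

Taking $b_n=\beta_0$ and using Assumption 4\* gives $\|\tilde S_n(\hat\theta_n)\|_\infty=o_p(1)$.

Let $\mathcal F\subset\mathcal B$ be compact with $\beta_0\notin\mathcal F$. For each $\beta\in\mathcal F$, Assumption 3\* provides a $\tau$ with $\varepsilon_\beta=\|\bar S(\tau,\beta)\|/2>0$. The knots become dense, so Lemma A.2 provides a neighborhood of $\beta$ on which $\|\tilde S_n\{\theta_K(b)\}\|_\infty>\varepsilon_\beta$ with probability tending to one. Finitely many such neighborhoods cover $\mathcal F$. Hence $\hat b_n\notin\mathcal F$ with probability tending to one.

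Take $\mathcal F=\{b\in\mathcal B:\sup_J\|b-\beta_0\|\ge\varepsilon\}$, with $J=[\eta/2,1-\eta/2]$ for part (a) and $J=[0,1]$ for part (b). In each case $\mathcal F$ is compact, so $\sup_J\|\hat b_n-\beta_0\|=o_p(1)$. At any $\tau$ whose adjacent knots lie in $J$, linear interpolation gives

$$\|\hat\beta_n(\tau)-\beta_0(\tau)\|\le\sup_J\|\hat b_n-\beta_0\|+\sup_{s,t\in J,\ |s-t|\le1/k_n}\|\beta_0(s)-\beta_0(t)\|.$$

The last term tends to zero by uniform continuity of $\beta_0$ on $J$. Both parts follow. ∎

**Remark A.1.** The condition on the slope can be exchanged for smoothness. Suppose that the curves in $\mathcal B$ are continuous on $[0,1]$ and continuously differentiable on $(0,1)$. Suppose also that $\mathcal B$ is compact for uniform convergence of the curves together with locally uniform convergence of their derivatives. Use $\mathcal B$ with this topology in place of $\mathcal C$.

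For almost every $y$, almost every $\mathbf x$ satisfies $y\notin\{\mathbf x^\top\beta(0),\mathbf x^\top\beta(\tau),\mathbf x^\top\beta(1)\}$. At such $\mathbf x$ the integrand of $G_j$ converges to that of $G$, by the mean value theorem. Dominated convergence then gives (A.1) directly, and the rest of the proof is unchanged.

### Proof of Proposition 1

Let $v=\beta_0'(1/2)$, so that $\mathbf x^\top v\ge c$ on $\mathcal X$. For noncrossing $\theta$, the density (2) vanishes when $y<\mathbf x^\top\theta_1$. The indicator in (3) therefore drops out for $k=1$, and $v^\top\psi_1\ge c\tau_1$ whenever the denominator is positive. (The denominator is finite almost surely, since it is integrable in $y$.) Thus $S_1(\theta)=0$ forces $\theta$ to be degenerate.

Conversely, all the $\psi_k$ vanish almost surely at a degenerate $\theta$. If $\theta_1=\dots=\theta_K$, every cell in (2) is empty, so $\theta$ is degenerate. ∎

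### Proof of Proposition 2

In case (a), $\hat\beta_n$ is uniformly bounded, while the supremum of $\|\beta_0\|$ over $[\tau_1,\tau_K]$ diverges.

In case (b), take $v$ as above and let

$$b_n(u)=\beta_0(u)-v\,\{2-(k_n+1)u\}_+ .$$

Then $b_n\in\mathcal C$, $d(b_n,\beta_0)\to0$, and all values of all the $b_n$ lie in one compact set $\Theta$. The curve $\beta_0$ is regular, which is all that the derivation of (A.6) used beyond Assumptions 1 and 2. Hence $\hat\theta_n=\theta_K(b_n)$ satisfies Assumption 4. However, $\hat\beta_n(\tau_1)-\beta_0(\tau_1)=-v\ne0$ for every $n$. ∎

### Proof of Proposition 3

The argument adapts the gradient characterization of mixture likelihoods (Lindsay 1983). Fix $\beta\in\mathcal B$. Let $\mu$ and $\mu_0$ be the laws of $\beta(U)$ and $\beta_0(U)$, with means $\bar\beta$ and $\bar\beta_0$. Write $E_\beta$ for expectation when $y=x\beta(U)$.

Both curves are absolutely continuous with Lipschitz inverses, so each law is equivalent to Lebesgue measure on its range. Thus $\mu_0\ll\mu$. It follows that $\beta$ is regular, and that $L=m(y|\mathbf w;\beta_0)/m(y|\mathbf w;\beta)$ is the likelihood ratio of the observed data.

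Put $\varphi(s)=E\{xL(xs,\mathbf w)\}$. A change of measure gives

$$\bar S(\tau,\beta)=E_\beta[L\,x\{\tau-I(U<\tau)\}]=\int_0^1\{\tau-I(u<\tau)\}\,\varphi\{\beta(u)\}\,du.$$

If this vanishes for all $\tau$, then $\varphi$ equals a constant $\lambda$ almost everywhere under $\mu$, and hence under $\mu_0$. Integrating $s\varphi(s)$ against the two laws yields

$$E_\beta(yL)=\lambda\bar\beta,\qquad E_\beta(yL^2)=E(yL)=\lambda\bar\beta_0.$$

We also have $E_\beta(y)=E(x)\bar\beta$ and $E_\beta(yL)=E(y)=E(x)\bar\beta_0$. Therefore

$$E_\beta(y)\,E_\beta(yL^2)=\{E_\beta(yL)\}^2.$$

Since $y>0$, this is the case of equality in the Cauchy–Schwarz inequality. So $L$ is constant, and thus $L=1$.

Consequently $\log x+\log\beta(U)$ and $\log x+\log\beta_0(U)$ have the same law. The characteristic function of $\log x$ is nonzero near the origin, so those of $\log\beta(U)$ and $\log\beta_0(U)$ agree there. These two variables are bounded, so their characteristic functions are entire and agree everywhere. Hence $\mu=\mu_0$, and their continuous quantile functions $\beta$ and $\beta_0$ coincide. ∎
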